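# On the Memory of Hutchinson Scaling for Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

OASIS and AdaHessian scale gradients by a moving average of random Hessian probes. The known guarantees for Extra Gradient with these scalings require the memory $1/(1-\beta)$ of the average to be at least of the order of the condition number $\kappa$. We ask how much memory is really needed. On quadratic problems, order $\sqrt\kappa$ suffices, and the method then converges as if the mean scaling were known. For OASIS this is sharp: with shorter memory there is a quadratic on which, even with exact gradients, every stepsize either diverges almost surely or needs order $\kappa^2$ iterations. On general smooth strongly convex–strongly concave problems the threshold is of order $\kappa$ for both scalings, and below it every stepsize can fail.

## 1 Introduction

We study the saddle point problem (SPP)
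$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y). \tag{1}$$
Its standard solver is Extra Gradient [12]. In machine learning it is usually combined with a diagonal scaling that is learned during the run. Beznosikov et al. [4] introduced such combinations with OASIS [11] and AdaHessian [18]. Both scalings average Hutchinson's random estimates of the Hessian diagonal [3] with a momentum $\beta$. We call $1/(1-\beta)$ the *memory* of the scaling.

The analysis of [4] needs a memory of order $\kappa=L/\mu$ in the strongly convex–strongly concave case, and of the order of the whole run in the convex–concave case. Such a scaling barely adapts while the method makes progress. It is not clear that this is necessary. For minimization, small gradient steps converge under any uniformly bounded and uniformly positive scalings. Moreover, on a quadratic the Hessian never changes, so the scaling moves only because the probes are random. Can this randomness alone break Extra Gradient, and how much memory makes it harmless?

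### 1.1 Our contribution and related works

**Square-root memory suffices on quadratics.** Zero-mean fluctuations of the scaling cost order $(1-\beta)^2$ per iteration, where the known bound charges $1-\beta$ (Theorem 1). A run of length $T$ therefore needs memory $\tilde{\mathcal O}(\sqrt T)$. The result allows stochastic gradients and does not assume bounded iterates. It also covers nonlinear problems whose mean probe is nearly constant.

**Less memory is not enough.** For every $\beta<1$, the probe noise alone can make Extra OASIS diverge. On a single quadratic, the best complexity over all stepsizes jumps from $\mathcal O(\kappa)$ to $\Omega(\kappa^2)$ when the memory falls below order $\sqrt\kappa$ (Theorem 2 and Corollary 2).

**General problems need linear memory.** If the Hessian diagonal depends on the point, the memory of order $\kappa$ in [4] is necessary, even with noiseless probes (Theorem 3).

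| Problems | Memory sufficient by [4] | Threshold | Below the threshold |
|---|---|---|---|
| Quadratic | $\kappa$ | $\Theta(\sqrt\kappa)$ | divergence or $\Omega(\kappa^2)$ iterations |
| Smooth | $\kappa$ | $\Theta(\kappa)$ | no stepsize converges |

*Table 1: Extra OASIS with exact gradients on strongly convex–strongly concave problems, in the worst case. The bounds on the probes, the clipping level and $\log(d_x+d_y)$ are treated as constants.*

**Closest results.** To our knowledge, [4] gives the best previous guarantees for Hutchinson scaling on SPPs, and no lower bound on its memory was known. Variable metric theory for monotone operators assumes summable relative changes of the metric [6, 17], and AdaGrad-type methods use monotone metrics [7]. A moving average with fixed $\beta$ has neither property. The role of $\beta$ has been studied for Adam on online and finite-sum minimization [15, 20], and a stabilization threshold for preconditioners appears in a central limit theorem for averaged SGD [1]. Adam in games, without an extra step, is analyzed in [8]. Stochastic Extra Gradient can diverge because of gradient noise [5, 19], whereas our counterexamples use exact gradients.

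**Borrowed tools.** Correcting a Lyapunov function by the solution of a Poisson equation is classical [9, 13]. So is the view of Extra Gradient as an inexact proximal step [16]. Lemma 1 adapts the weak-noise expansion for random oscillators [2, 14]. We prove it because we need an error bound that is uniform in $\beta$. The example in Theorem 3 is modeled on a time-reversed van der Pol oscillator.

## 2 Problem Setup and Assumptions

Let $z=(x,y)$, $d=d_x+d_y$, $F=(\nabla_xf,-\nabla_yf)$ and $\|z\|_D^2=\langle Dz,z\rangle$. Matrix norms are spectral, and $\odot$ is the entrywise product. The letters $c$ and $C$ denote small and large positive absolute constants, which may change from line to line.

The assumptions refer to a fixed positive diagonal matrix $\bar D$, specified in Assumption 4. The method does not need to know it.

**Assumption 1 (Convexity–concavity).** There is $z^*$ with $F(z^*)=0$, and $\langle F(z)-F(z'),z-z'\rangle\ge\bar\mu\|z-z'\|_{\bar D}^2$ for all $z,z'$. We write **(SC)** if $\bar\mu>0$ and **(C)** if $\bar\mu=0$.

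**Assumption 2 (Smoothness).** $\|F(z)-F(z')\|_{\bar D^{-1}}\le\bar L\|z-z'\|_{\bar D}$ for all $z,z'$.

**Assumption 3 (Bounded variance).** The oracle $F(z,\xi)$ is unbiased, and $\mathbb E\|F(z,\xi)-F(z)\|^2_{\bar D^{-1}}\le\bar\sigma^2$.

We write $\mu$ and $L$ for the corresponding Euclidean constants.

## 3 Scaled Methods with Short Memory

A *probe* at $z_t$ is the diagonal matrix
$$H_t=\operatorname{diag}\big(v_t^x\odot\nabla_{xx}f(z_t)v_t^x,\;-v_t^y\odot\nabla_{yy}f(z_t)v_t^y\big),$$
where $v_t^x,v_t^y$ are fresh independent Rademacher vectors. The Hessians may be replaced by random estimates. With a clipping level $e>0$, the scaling is defined entrywise by
$$U_0=H_0^q,\qquad U_t=\beta_tU_{t-1}+(1-\beta_t)H_t^q,\qquad \hat D_t=\max\{e,|U_t|^{1/q}\}. \tag{2}$$
OASIS has $q=1$ and $\beta_t=\beta$. AdaHessian has $q=2$ and $\beta_t=\frac{\beta-\beta^{t+1}}{1-\beta^{t+1}}$. Throughout, $\beta\in[0,1)$ and $\delta=1-\beta$. For both rules,
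$$U_t=\delta\sum_{k=0}^t\beta^kH_{t-k}^q+\beta^{t+1}\tilde U_t, \tag{3}$$
where $\tilde U_t$ is a convex combination of $H_0^q,\dots,H_t^q$. Indeed, $\tilde U_t=U_0$ for OASIS and $\tilde U_t=U_t$ for AdaHessian.

> **Algorithm 1** (Scaled Extra Gradient [4]). For $t=0,1,\dots$:
> 1. Draw $H_t$ and compute $\hat D_t$ by (2).
> 2. Set $z_{t+1/2}=z_t-\gamma\hat D_t^{-1}F(z_t,\xi_t)$ with a fresh sample $\xi_t$.
> 3. Set $z_{t+1}=z_t-\gamma\hat D_t^{-1}F(z_{t+1/2},\xi_{t+1/2})$ with a fresh sample $\xi_{t+1/2}$.

**Assumption 4 (Probes).** We have $\bar D\succeq2eI$, and there are $s\ge1$ and $\rho\ge0$ such that for all $t$
$$\|\bar D^{-q}H_t^q-I\|\le s,\qquad \|\mathbb E[\bar D^{-q}H_t^q\mid\text{past}]-I\|\le\rho .$$
Coordinates whose probes vanish identically are exempt from these conditions, and for them $\bar D_{ii}=e$.

With exact Hessians, every convex–concave quadratic satisfies Assumption 4 with $\rho=0$ once $e$ is small enough. To see this, let $A=\operatorname{diag}(\nabla_{xx}f,-\nabla_{yy}f)$. On its nonzero rows, take $\bar D_{ii}=A_{ii}$ for OASIS and $\bar D_{ii}=(\sum_jA_{ij}^2)^{1/2}$ for AdaHessian.

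By a *warm-up* we mean $\lceil\delta^{-1}\log\delta^{-1}\rceil$ updates (2) at $z_0$ before the first step.

**Theorem 1.** *Run Algorithm 1 with either scaling under Assumptions 1–4, with $\gamma\le c/\bar L$. Fix $T\ge1$, $\alpha\in(0,1)$ and $\Omega\ge\|z_0-z^*\|_{\bar D}$, and put*
$$\theta=s^2(1-\beta)\log(2dT/\alpha)+\rho .$$
*After a warm-up, there is an event $\mathcal E$ of probability at least $1-\alpha$ such that*

- *under (SC), if $\theta^2\le c\gamma\bar\mu$, then*
$$\mathbb E\big[\|z_T-z^*\|_{\bar D}^2\mathbf 1_{\mathcal E}\big]\le3\Big(1-\frac{\gamma\bar\mu}{12}\Big)^T\Omega^2+\frac{C\gamma\bar\sigma^2}{\bar\mu};$$
- *under (C), if $\theta^2\le c/T$, then*
$$\mathbb E\big[\operatorname{gap}(z_T^{avg})\mathbf 1_{\mathcal E}\big]\le C\Big(\frac{\Omega^2}{\gamma T}+\gamma\bar\sigma^2\Big).$$

*Moreover, without a warm-up,*

- *under (SC) with $\bar\sigma=0$, if $\big(s^2(1-\beta)\log(2d)+\rho\big)^2\log(2\|\bar D\|/e)\le c\gamma\bar\mu$, then almost surely*
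$$\limsup_{t\to\infty}\tfrac1t\log\|z_t-z^*\|^2\le-\gamma\bar\mu/12 .$$

*Here $z_T^{avg}=\frac1T\sum_{t<T}z_{t+1/2}$, and $\operatorname{gap}(x,y)$ is the maximum of $f(x,y')-f(x',y)$ over $\|z'-z^*\|_{\bar D}\le\Omega$.*

Choosing $\gamma=c\min\{1/\bar L,\bar\mu\varepsilon/\bar\sigma^2\}$ under (SC) and $\gamma=c\min\{1/\bar L,\varepsilon/\bar\sigma^2\}$ under (C) gives the following.

**Corollary 1 (Quadratics).** *Let $\rho=0$ and $1-\beta=c/\big(s^2\sqrt T\log(2dT/\alpha)\big)$. The expectations in Theorem 1 are at most $\varepsilon$*

- *under (SC), for $T=\tilde{\mathcal O}\big(\frac{\bar L}{\bar\mu}+\frac{\bar\sigma^2}{\bar\mu^2\varepsilon}\big)$;*
- *under (C), for $T=\mathcal O\big(\frac{\bar L\Omega^2}{\varepsilon}+\frac{\bar\sigma^2\Omega^2}{\varepsilon^2}\big)$.*

**Discussion.**

- These are the rates of Extra Gradient with the fixed scaling $\bar D$. If $\Gamma\ge e$ bounds the probes, then $\bar L/\bar\mu\le\Gamma L/(e\mu)$, which is the condition number in [4]. Unlike that quantity, $\bar L/\bar\mu$ can be much smaller than $L/\mu$.
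- For AdaHessian, the stochastic terms in [4] are of order $\varepsilon^{-3}$ under (SC) and $\varepsilon^{-4}$ under (C). On quadratics they become $\varepsilon^{-1}$ and $\varepsilon^{-2}$.
- The proof compares $z_t$ with an auxiliary proximal point sequence that is pulled weakly toward it. This sequence predicts the future effect of the current scaling error, and we subtract the prediction from the Lyapunov function.

## 4 When the Memory Is Too Short

In this section gradients and Hessians are exact, $z^*=0$ and $e=1/4$. Multiplying $f$ by $4e$ gives the same iterates for any other clipping level.

**Theorem 2.** *For every $\kappa\ge C$ there is a quadratic $f$ with $d=\mathcal O(\log\kappa)$, $\mu\ge1/2$, $L\le2\kappa$ and probes bounded by $C$, and there is a starting point, such that Algorithm 1 with OASIS scaling satisfies the following for every $\beta\in[0,1)$.*

- *If $C/\kappa^2\le\gamma\le c(1-\beta)^2$ or $\gamma\ge C/\kappa$, then $\|z_t\|\to\infty$ exponentially fast, almost surely.*
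- *If $\gamma\le c$, then $\|z_t\|\ge(1-C\gamma)^t\|z_0\|/\sqrt d$ for all $t$.*

**Corollary 2 (The square-root threshold).** *On this problem,*

- *if $1-\beta\le c/\sqrt\kappa$, then a suitable stepsize gives $\limsup\frac1t\log\|z_t\|\le-c/\kappa$ almost surely;*
- *if $1-\beta\ge C/\sqrt\kappa$, then every stepsize gives $\liminf\frac1t\log\|z_t\|\ge-C/\kappa^2$ almost surely.*

The next theorem shows that a condition such as the smallness of $\rho$ cannot be dropped from Theorem 1.

**Theorem 3.** *For every $\kappa\ge C$ there is a $C^\infty$ function $f$ with $d_x=d_y=2$, $\mu\ge1/2$, $L\le2\kappa$ and noiseless probes with entries in $[1/2,3/2]$, and there is a starting point, with the following property. If $1-\beta\ge C/\kappa$, then for both scalings and every $\gamma>0$, Algorithm 1 satisfies $\|z_t\|\ge2$ for all $t$.*

**Discussion.**

- Theorem 3 matches Theorem 1 of [4]. With exact gradients, probes bounded by $\Gamma\ge e$ and $\gamma\le e/(4L)$, that theorem multiplies $\mathbb E\|z_t-z^*\|^2_{\hat D_t}$ at each step by at most $1-\gamma\mu/\Gamma+(1-\beta_{t+1})C_\Gamma$. Here $C_\Gamma=2\Gamma/e$ for OASIS and $C_\Gamma=\Gamma^2/(2e^2)$ for AdaHessian. Since $\beta_t\to\beta$, a memory of order $\kappa$ gives linear convergence.
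- Theorem 2 has a simple mechanism. On a mode that rotates by an angle $\omega$ per step, the extra step damps at rate $\omega^2/2$. The scaling noise excites the mode at rate at least about $\tau\omega^2/4$, where $\tau$ is the sum of its relative autocovariances. Averaging shrinks the variance but lengthens the correlations, so $\tau$ does not tend to zero as $\beta\to1$. Memory only confines the instability to $\omega\lesssim1-\beta$, where it competes with the damping $\gamma\mu$.
- Theorem 2 is proved for OASIS only. For AdaHessian with exact Hessians, the lower bound on $\tau$ in (9) equals $\operatorname{Var}(H_{ii}^2)/\big(4(\mathbb EH_{ii}^2)^2\big)$. By Khintchine's inequality this is at most $1/2$, while our argument needs $\tau>2$. We do not know whether AdaHessian can use even less memory on quadratics.
- We do not treat the Minty case or the single call method of [4], and the constants are not optimized.

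## References

[1] S. An, X. Huo. When does dynamic preconditioning preserve the Polyak–Ruppert CLT? A stabilization threshold. arXiv:2604.23498.

[2] L. Arnold, G. Papanicolaou, V. Wihstutz. Asymptotic analysis of the Lyapunov exponent and rotation number of the random oscillator and applications. *SIAM J. Appl. Math.*, 1986.

[3] C. Bekas, E. Kokiopoulou, Y. Saad. An estimator for the diagonal of a matrix. *Appl. Numer. Math.*, 2007.

[4] A. Beznosikov, A. Alanov, D. Kovalev, M. Takáč, A. Gasnikov. On scaled methods for saddle point problems. arXiv:2206.08303.

[5] T. Chavdarova, G. Gidel, F. Fleuret, S. Lacoste-Julien. Reducing noise in GAN training with variance reduced extragradient. *NeurIPS*, 2019.

[6] P. L. Combettes, B. C. Vũ. Variable metric quasi-Fejér monotonicity. arXiv:1206.5705.

[7] A. Ene, H. L. Nguyen. Adaptive and universal algorithms for variational inequalities with optimal convergence. arXiv:2010.07799.

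[8] Y. Feng, W. Ou, X. Wang. Understanding dynamics of Adam in zero-sum games: an ODE approach. arXiv:2605.19392.

[9] M. I. Gordin. The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR*, 1969.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[11] M. Jahani et al. Doubly adaptive scaled algorithm for machine learning using second-order information. *ICLR*, 2022.

[12] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 1976.

[13] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[14] L. Pastur, A. Figotin. *Spectra of Random and Almost-Periodic Operators*. Springer, 1992.

[15] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

[16] M. V. Solodov, B. F. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 1999.

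[17] B. C. Vũ. A variable metric extension of the forward–backward–forward algorithm for monotone operators. arXiv:1210.2986.

[18] Z. Yao et al. AdaHessian: an adaptive second order optimizer for machine learning. *AAAI*, 2021.

[19] T. Yoon, N. Loizou. On same-sample and independent-sample stochastic extragradient for monotone variational inequalities. arXiv:2608.06182.

[20] Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092.

## A TECHNICAL LEMMAS

Let $S(x,y)=(-y,x)$ on $\mathbb R^n\times\mathbb R^n$, and let $\varphi(v)=1/\max\{1/4,|v|\}$. For $a\in(0,1/2]$ put $A=(1-a)I+a\mathbf 1\mathbf 1^\top\in\mathbb R^{n\times n}$.

Let $Y_t\in\mathbb R^{2n}$, $t\in\mathbb Z$, be the diagonals of independent probes of $\operatorname{diag}(A,A)$. The two halves of $Y_t$ are independent. Every coordinate is distributed as $1$ plus $a$ times a sum of $n-1$ independent signs. Define
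$$V_t=\delta\sum_{k\ge0}\beta^kY_{t-k},\qquad\bar\varphi=\mathbb E\varphi(V_{0,1}),\qquad P_t=\operatorname{diag}(\varphi(V_t))/\bar\varphi,\qquad Q_t=P_t-I,$$
$$\tau_k=\mathbb E[(Q_0)_{11}(Q_k)_{11}],\qquad\tau=\tau_0+2\sum_{k\ge1}\tau_k .$$
Thus $\tau$ is the *long-run variance* $\lim_T T^{-1}\operatorname{Var}\sum_{t<T}(Q_t)_{11}$. In this section $\mathbb E_t$ conditions on $(Y_k)_{k\le t}$. In Lemma 1 the constants may depend on $A$, but not on $\beta$.

**Lemma 1.** *Let $0<\omega\le c\delta$ and $\epsilon\le\omega^2$. Let $z_0$ be fixed and*
$$z_{t+1}=\big(I+\omega P_tS+\omega^2(P_tS)^2+E_t\big)z_t,$$
*where $E_t$ is a function of $(Y_k)_{k\le t}$ with $\|E_t\|\le\epsilon$ for all large $t$. If no $z_t$ vanishes, then almost surely*
$$\liminf_{t\to\infty}\frac1t\log\|z_t\|\ge\frac{\omega^2}4(\tau-2)-C\Big(\frac{\omega^3}\delta+\epsilon\Big).$$

**Proof:** Write $X_t\simeq X'_t+O(r)$ if almost surely $\limsup_T|\frac1T\sum_{t<T}(X_t-X'_t)|\le Cr$. Bounded martingale differences and increments of bounded sequences are $\simeq0$. Finitely many initial terms do not matter. The vector $u_t=z_t/\|z_t\|$ is known at time $t-1$, and $\|u_{t+1}-u_t\|\le C\omega$.

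*Step 1: averaging.* Let $\phi,\phi'$ be 1-Lipschitz functions of $V_t$ with mean zero. Since $\mathbb E\|V_t-\mathbb EV_t\|^2\le C\delta$, their $L^2$ norms are at most $C\sqrt\delta$. Two copies of the process with the same probes after time $t$ satisfy $V_{t+k}-V'_{t+k}=\beta^k(V_t-V'_t)$. Hence $\mathbb E_t\phi(V_{t+k})$ is a centered $\beta^k$-Lipschitz function of $V_t$, and
$$|\mathbb E[\phi(V_k)\phi'(V_0)]|\le C\delta\beta^k. \tag{4}$$
For $X_t=\phi(V_t)$ we have $\mathbb E|\mathbb E_tX_{t+k}|\le C\beta^k$. For $X_t=(\phi\phi')(V_t)-\mathbb E\phi\phi'$, take $V_t'$ to be an independent stationary copy. Cauchy–Schwarz then gives $\mathbb E|\mathbb E_tX_{t+k}|\le C\delta\beta^k$.

In both cases $X_t^\#=\sum_{k\ge1}\mathbb E_tX_{t+k}$ is bounded, and $X_t+X_t^\#-X_{t-1}^\#$ is a martingale difference. So for any 1-Lipschitz function $h$ on the sphere,
$$X_th(u_t)\simeq X_t^\#\big(h(u_{t+1})-h(u_t)\big).$$
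The ergodic theorem for $|X_t^\#|$ yields
$$\phi(V_t)h(u_t)\simeq O(\omega/\delta),\qquad\big((\phi\phi')(V_t)-\mathbb E\phi\phi'\big)h(u_t)\simeq O(\omega). \tag{5}$$

*Step 2: expansion.* Put $g(Q,z)=\langle QSz,z\rangle/\|z\|^2$ and $\Sigma_k(u)=\mathbb E[g(Q_0,u)g(Q_k,u)]$. By Taylor's formula,
$$\log\frac{\|z_{t+1}\|}{\|z_t\|}=\omega g(Q_t,u_t)+\omega^2\Big[\langle(P_tS)^2u_t,u_t\rangle+\tfrac12\|P_tSu_t\|^2-g(Q_t,u_t)^2\Big]+O(\omega^3+\epsilon). \tag{6}$$
We have $(P_tS)^2=-\operatorname{diag}(P_t^xP_t^y,P_t^xP_t^y)$, which has mean $-I$. The bracket is a quadratic polynomial in the entries of $Q_t$, so by (5) it is
$$\simeq\tfrac12(\tau_0-1)-\Sigma_0(u_t)+O(\omega/\delta). \tag{7}$$

*Step 3: the first-order term.* Let $\mathsf R=\exp(\omega S)$ and
$$\Theta_t(z)=\sum_{k\ge1}g(\mathbb E_tQ_{t+k},\mathsf R^{k-1}z).$$
This function is homogeneous of degree zero. Near the sphere, it and its first two derivatives are $O(1/\delta)$. By construction, $g(Q_t,z_t)+\Theta_t(\mathsf Rz_t)-\Theta_{t-1}(z_t)$ is a martingale difference. Also $z_{t+1}/\|z_t\|=\mathsf Ru_t+\omega Q_tSu_t+O(\omega^2)$. Therefore
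$$g(Q_t,u_t)\simeq\Theta_t(z_{t+1})-\Theta_t(\mathsf Ru_t)=\omega\sum_{k\ge1}\big\langle\nabla_z g(\mathbb E_tQ_{t+k},\mathsf R^ku_t),\mathsf R^{k-1}Q_tSu_t\big\rangle+O(\omega^2/\delta).$$

By (5), replacing the $k$-th summand by its expectation with $u_t$ frozen costs $O(\beta^k\omega)$. By (4), removing the rotations from that expectation costs $O(\delta\beta^kk\omega)$. The series converges uniformly, and both errors sum to $O(\omega/\delta)$.

For a unit vector $u$,
$$\langle\nabla_z g(Q_k,u),Q_0Su\rangle=\langle Q_kSQ_0Su,u\rangle+\langle Q_kSu,Q_0Su\rangle-2g(Q_k,u)g(Q_0,u).$$
The first term has mean zero because the two halves are independent. The second has mean $\tau_k$. Hence
$$g(Q_t,u_t)\simeq\omega\sum_{k\ge1}\big(\tau_k-2\Sigma_k(u_t)\big)+O(\omega^2/\delta).$$
Put $\Sigma=\Sigma_0+2\sum_{k\ge1}\Sigma_k$. Together with (6) and (7), this gives
$$\log\frac{\|z_{t+1}\|}{\|z_t\|}\simeq\omega^2\Big[\frac{\tau-1}2-\Sigma(u_t)\Big]+O(\omega^3/\delta+\epsilon). \tag{8}$$

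*Step 4: averaging over the rotation.* By (4), $\Sigma$ is a quartic form with coefficients $O(1)$. Let $\bar\Sigma(u)$ be the mean of $\Sigma(\exp(\chi S)u)$ over $\chi\in[0,2\pi]$. Define
$$W(u)=\frac1{2\pi}\int_0^{2\pi}\chi\,\Sigma(\exp(\chi S)u)\,d\chi,$$
extended homogeneously with degree zero. Integration by parts gives $\langle\nabla W(u),Su\rangle=\Sigma(u)-\bar\Sigma(u)$. So
$$0\simeq W(u_{t+1})-W(u_t)=\omega(\Sigma-\bar\Sigma)(u_t)+\omega\langle\nabla W(u_t),Q_tSu_t\rangle+O(\omega^2).$$
By (5), $\Sigma(u_t)\simeq\bar\Sigma(u_t)+O(\omega/\delta)$.

Finally, $\Sigma(u)$ is the long-run variance of $g(Q_t,u)=\sum_j(Q^y_t-Q^x_t)_{jj}x_jy_j$. The long-run standard deviation is a seminorm, and the two halves are independent. Writing $(x_j,y_j)=r_j(\cos\chi_j,\sin\chi_j)$ with $\sum_jr_j^2=1$, we get
$$\Sigma(u)\le2\tau\Big(\sum_j|x_jy_j|\Big)^2\le\frac\tau2\sum_jr_j^2\sin^22\chi_j .$$
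Thus $\bar\Sigma\le\tau/4$, and (8) proves the lemma. $\square$

**Lemma 2.** *There are two matrices $A_1,A_2$ of the above form such that, for every $\beta\in[0,1)$, at least one of them has $\tau\ge3$.*

**Proof:** Let $Y_t,V_t$ now denote a single coordinate.

*Large $\beta$.* Cauchy–Schwarz for long-run covariances gives
$$\tau\bar\varphi^2\operatorname{Var}Y_0\ge\Big(\sum_{k\ge0}\operatorname{Cov}(\varphi(V_k),Y_0)\Big)^2 .$$
Replace $Y_0$ by an independent copy $Y_0'$, and call the resulting process $V'_k$. The $k$-th covariance equals $\frac12\delta\beta^k\mathbb E[\varphi[V_k,V_k'](Y_0-Y_0')^2]$, where $\varphi[\cdot,\cdot]$ is the divided difference. It is bounded, and $V_k,V_k'$ have variance at most $\delta\operatorname{Var}Y_0$. So it tends to $\varphi'(\mathbb EY_0)$ in probability as $\beta\to1$, uniformly in $k$. Hence
$$\liminf_{\beta\to1}\tau\ge\frac{\varphi'(\mathbb EY_0)^2}{\varphi(\mathbb EY_0)^2}\operatorname{Var}Y_0 . \tag{9}$$
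The right side equals $a^2(n-1)$. Take $A_1$ with $a=1/2$ and $n=17$. Then $\tau\ge3$ for all $\beta$ above some absolute $\beta_0<1$.

*The remaining $\beta$.* First replace the $Y_t$ by independent $\mathcal N(1,\nu^2)$ variables. Then $V_t$ is Gaussian with correlations $\beta^k\ge0$, so every $\tau_k\ge0$ by the Hermite expansion. For $\beta\le\beta_0$, its standard deviation $\nu'$ is at least $\nu\sqrt{(1-\beta_0)/2}$. For $\nu'\ge2$ we have $\mathbb E\varphi(V_0)^2\ge c/\nu'$ and $\mathbb E\varphi(V_0)\le C\log\nu'/\nu'$. Therefore
$$\tau\ge\tau_0\ge c\nu'/\log^2\nu'-1 .$$
Fix $\nu$ so large that this is at least $4$ for all $\beta\le\beta_0$.

Now take $a=\nu/\sqrt{n-1}$. By the central limit theorem and equality of second moments, each probe can be coupled with a Gaussian variable so that their $L^2$ distance tends to zero as $n\to\infty$. The $L^2$ distance between the two versions of $V_t$ is no larger. Since $\varphi$ is bounded and Lipschitz and $\bar\varphi\ge1/(2+\nu)$, each $\tau_k$ converges uniformly in $\beta$. As in (4), $|\tau_k|\le C_\nu\beta_0^k$, with $C_\nu$ independent of $n$. So for some large $n$ we have $a\le1/2$ and $\tau\ge3$ for all $\beta\le\beta_0$. This defines $A_2$. $\square$

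**Lemma 3.** *If all singular values of $K$ are at least $3$, then $\|(I-K+K^2)z\|\ge4\|z\|$ for all $z$.*

**Proof:** We have $I-K+K^2=(K-\zeta I)(K-\bar\zeta I)$ with $|\zeta|=1$, and each factor expands norms by at least $2$. $\square$

## B MISSING PROOFS

### B.1 Proof of Theorem 1

Pass to the variable $\bar D^{1/2}(z-z^*)$, again called $z$. Let $G$ be $\gamma\bar D^{-1/2}F$ in this variable, and put $D_t=\bar D^{-1}\hat D_t$, $m=\gamma\bar\mu$ and $\varsigma=\gamma\bar\sigma$. Then $G(0)=0$, the operator $G$ is $m$-strongly monotone and $\frac14$-Lipschitz, and $m\le c$. With $h_t=z_{t+1/2}$ and $p_t=z_{t+1}-z_t$, the method reads
$$D_t(z_t-h_t)=G(z_t)+\zeta_t,\qquad-D_tp_t=G(h_t)+\zeta_t'. \tag{10}$$
The errors $\zeta_t,\zeta'_t$ are conditionally centered, with second moments at most $\varsigma^2$. In this subsection $\mathbb E_t$ conditions on everything up to and including the probe $H_t$.

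**Decomposition of the scaling.** Define
$$\Xi_t=\bar D^{-q}\big(H_t^q-\mathbb E[H_t^q\mid\text{past}]\big),\qquad M_t=\delta\sum_{k=0}^t\beta^k\Xi_{t-k},$$
$$N_t=M_t/q,\qquad R_t=D_t-I-N_t,\qquad\vartheta_t=4\big(\|M_t\|^2+\rho+s\delta+s\beta^{t+1}\big).$$
After a warm-up, the sum in $M_t$ and the exponent $t+1$ also count the warm-up probes, so the last term is at most $s\delta$.

On exempt coordinates $N_t$ and $R_t$ vanish. On the others put $X_t=\bar D^{-q}U_t-I$. By (3), $\|X_t-M_t\|\le\rho+s\beta^{t+1}$. If $\vartheta_t\le1/4$, then $\|X_t\|\le1/2$, clipping is inactive, and $D_t=(I+X_t)^{1/q}$. In that case
$$\|N_t\|^2\le\vartheta_t,\qquad\|R_t\|\le\|X_t\|^2+\|X_t-M_t\|\le\vartheta_t. \tag{11}$$
Since $\|\Xi_t\|\le2s$, the Azuma–Hoeffding inequality [10] gives
$$\mathbb P(\|M_t\|^2>v)\le2d\exp\big(-v/(8s^2\delta)\big). \tag{12}$$

**The Lyapunov function.** The resolvent $J=(I+G)^{-1}$ is nonexpansive and fixes $0$. Given numbers $\theta_t\in(0,1]$ known at time $t$, define
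$$w_0=z_0,\qquad r_t=z_t-w_t,\qquad w_t'=w_t+\theta_tr_t,\qquad w_{t+1}=J(w_t').$$
For a constant $\lambda\in(0,1]$ put
$$\psi(N,w)=\delta\sum_{k\ge1}\beta^{k-1}\langle NJ^k(w),J^k(w)\rangle,$$
$$\Phi_t=\|z_t\|^2+\lambda\|r_t\|^2,\qquad\Psi_t=\Phi_t+\langle N_tz_t,z_t\rangle-\psi(N_t,w_t).$$
Since $|\psi(N,w)|\le\|N\|\|w\|^2$,
$$\tfrac12\Phi_t\le\Psi_t\le\tfrac32\Phi_t\quad\text{whenever }\|N_t\|\le\lambda/6. \tag{13}$$

**Lemma 4.** *There are absolute constants $\lambda,c_0>0$ such that, on the event $\vartheta_t\le\theta_t\le c_0$, we have $\|N_t\|,\|N_{t+1}\|\le\lambda/6$ and*
$$\mathbb E_t\big[\Psi_{t+1}+\langle G(h_t),h_t\rangle+c\|p_t\|^2\big]\le\Psi_t-\Big(\frac m2-C\theta_t^2\Big)\|z_t\|^2-\frac{\lambda\theta_t}2\|r_t\|^2+C\varsigma^2 .$$

**Proof of Lemma:** Drop the index $t$, so that $\theta$ means $\theta_t$, and mark the index $t+1$ by a plus. We will take $\sqrt{c_0}\le\lambda/16$. Then $\|N^+\|\le\|N\|+2s\delta\le2\sqrt\theta$, which gives the first claim. By (11), $\|D-I\|\le2\sqrt\theta\le1/4$.

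Put $a^2=\mathbb E_t\|z-h\|^2$. By (10), $\|G(h)\|\le\frac32\|z-h\|+\|\zeta\|$. Hence
$$\mathbb E_t\|p\|^2+\mathbb E_t\|z-h-G(h)\|^2\le C(a^2+\varsigma^2). \tag{14}$$

Given everything before the next probe, $N^+$ has mean $\beta N$, and $\Psi^+$ is affine in $N^+$. The definition of $\psi$ gives $\psi(N,w')=\delta\langle Nw^+,w^+\rangle+\beta\psi(N,w^+)$. Therefore $\mathbb E_t\Psi^+-\Psi=\mathbb E_t[\mathrm I+\lambda\,\mathrm{II}+\mathrm{III}]$, where
$$\mathrm I=\|z^+\|_{I+N}^2-\|z\|_{I+N}^2,\qquad\mathrm{II}=\|r^+\|^2-\|r\|^2,$$
$$\mathrm{III}=\delta\big(\langle Nw^+,w^+\rangle-\langle Nz^+,z^+\rangle\big)+\psi(N,w)-\psi(N,w').$$

*Term I.* From (10) we have the identity
$$\|z^+\|_D^2-\|z\|_D^2=-2\langle G(h)+\zeta',h\rangle-\|z-h\|_D^2+\|z^+-h\|_D^2 .$$
The last term equals $\|G(h)-G(z)+\zeta'-\zeta\|_{D^{-1}}^2$, whose mean is at most $a^2/6+C\varsigma^2$. Also $\mathbb E_t\|z-h\|_D^2\ge\frac34a^2$, and
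$$\langle G(h),h\rangle\ge m\|h\|^2\ge\tfrac m2\|z\|^2-\tfrac14\|z-h\|^2 .$$
So the mean of the left side of the identity is at most $-\mathbb E_t\langle G(h),h\rangle-\frac m2\|z\|^2-\frac13a^2+C\varsigma^2$.

Replacing $D$ by $I+N$ adds $-\langle Rp,2z+p\rangle$. For any $\epsilon>0$ this is at most $(\epsilon+\theta)\|p\|^2+\theta^2\|z\|^2/\epsilon$. For small absolute $\epsilon$ and $c_0$, (14) gives
$$\mathbb E_t\,\mathrm I\le-\mathbb E_t\langle G(h),h\rangle-\big(\tfrac m2-C\theta^2\big)\|z\|^2-\tfrac14a^2+C\varsigma^2. \tag{15}$$

*Term II.* Let $\Delta=G(h)-G(w^+)$ and $\hat r=z-G(h)-w^+$. Since $w^+=w'-G(w^+)$,
$$\hat r=(1-\theta)r-\Delta=(h-w^+)+\big(z-h-G(h)\big).$$
Monotonicity gives $\langle\Delta,h-w^+\rangle\ge0$, so
$$\|\hat r\|^2=(1-\theta)^2\|r\|^2-2\langle\Delta,\hat r\rangle-\|\Delta\|^2\le(1-\theta)^2\|r\|^2+\|z-h-G(h)\|^2 .$$
Next, $r^+=\hat r-\zeta'-(D-I)p$ and $\mathbb E_t\langle\hat r,\zeta'\rangle=0$. By Young's inequality and (14), for an absolute $C_1\ge1$,
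$$\mathbb E_t\|r^+\|^2\le(1+\theta)\big(\mathbb E_t\|\hat r\|^2+\varsigma^2\big)+\big(1+\tfrac1\theta\big)4\theta\,\mathbb E_t\|p\|^2\le(1-\theta)\|r\|^2+C_1(a^2+\varsigma^2). \tag{16}$$
Fix $\lambda=1/(16C_1)$.

*Term III.* Since $J$ is nonexpansive, $|\psi(N,w)-\psi(N,w')|\le\|N\|\|w-w'\|(\|w\|+\|w'\|)$. Using $\delta\le\theta$, $\|N\|\le\sqrt\theta\le\lambda/16$ and Young's inequality,
$$\begin{aligned}|\mathrm{III}|&\le\theta^{3/2}\big[\|r^+\|(2\|z^+\|+\|r^+\|)+2\|r\|(\|z\|+\|r\|)\big]\\&\le\tfrac{\lambda\theta}4\big(\|r\|^2+\|r^+\|^2\big)+C\theta^2\big(\|z\|^2+\|p\|^2\big).\end{aligned}$$
Together with (16), this gives
$$\mathbb E_t[\lambda\,\mathrm{II}+\mathrm{III}]\le-\tfrac{\lambda\theta}2\|r\|^2+\tfrac18(a^2+\varsigma^2)+C\theta^2\big(\|z\|^2+\mathbb E_t\|p\|^2\big).$$
Add (15). For small $c_0$, (14) bounds $-\frac18a^2+C\theta^2\mathbb E_t\|p\|^2$ by $-c\,\mathbb E_t\|p\|^2+C\varsigma^2$. $\square$

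For the first two claims of the theorem, let $\mathcal E_t=\{\vartheta_k\le40\theta\text{ for }0\le k\le t\}$ and $\mathcal E=\mathcal E_{T-1}$. By (12) and a union bound, $\mathbb P(\mathcal E)\ge1-\alpha$. The hypotheses ensure that $40\theta\le c_0$.

**Strongly convex–strongly concave case.** Take $\theta_t=\min\{\max\{\vartheta_t,m\},c_0\}$. Since $m\le c$, Lemma 4 and (13) give, on the event $\vartheta_t\le c_0$,
$$\mathbb E_t\Psi_{t+1}\le\big(1-\tfrac m6+C\vartheta_t^2\big)\Psi_t+C\varsigma^2. \tag{17}$$
On $\mathcal E_t$ we have $C\vartheta_t^2\le m/12$ and $\Psi_{t+1}\ge0$. The events $\mathcal E_t$ decrease, so we may iterate and obtain
$$\mathbb E[\Psi_T\mathbf 1_{\mathcal E}]\le\tfrac32(1-m/12)^T\Omega^2+C\varsigma^2/m .$$
The claim follows from (13). $\square$

**Convex–concave case.** Take $\theta_t=40\theta$, and condition on the history at time $0$, assuming that $\mathcal E_0$ holds. Let $T'$ be the minimum of $T$ and the first time at which $\mathcal E_t$ fails. Put $B=\Omega^2+T\varsigma^2$. Apply Lemma 4 to the process stopped at $T'$. Since $T\theta^2\le c$, the discrete Gronwall inequality gives
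$$\max_{t\le T}\mathbb E\Phi_{t\wedge T'}+\mathbb E\sum_{t<T'}\big(\langle G(h_t),h_t\rangle+\|p_t\|^2+\theta\|r_t\|^2\big)\le CB. \tag{18}$$
On $\mathcal E$ we have $T'=T$, and convexity–concavity gives
$$\gamma T\operatorname{gap}(z_T^{avg})\le\sum_{t<T'}\langle G(h_t),h_t\rangle+\Omega\Big\|\sum_{t<T'}G(h_t)\Big\| .$$
The right side is nonnegative everywhere. So it remains to show that $\mathbb E\|\sum_{t<T'}G(h_t)\|^2\le CB$.

By (10), $-G(h_t)=\zeta_t'+p_t+R_tp_t+N_tp_t$. The first term is a martingale difference and the second telescopes. The third satisfies $\|\sum R_tp_t\|^2\le CT\theta^2\sum\|p_t\|^2$. By (18), each of these three sums has second moment at most $CB$.

For the fourth term put $\eta(w)=\delta\sum_{k\ge1}\beta^{k-1}J^k(w)$ and $Z_t=N_t(z_t-\eta(w_t))$. The map $\eta$ is nonexpansive, and $\eta(w_t')=\delta w_{t+1}+\beta\eta(w_{t+1})$. Hence
$$N_tp_t=(Z_{t+1}-Z_t)-(N_{t+1}-\beta N_t)\big(z_{t+1}-\eta(w_{t+1})\big)+N_t\big(\delta r_{t+1}+\eta(w_t')-\eta(w_t)\big).$$
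The first part telescopes. The second is a martingale difference with squared norm at most $C\theta^2\Phi_{t+1}$. The third has norm at most $C\theta^{3/2}(\|r_t\|+\|r_{t+1}\|)$. By (18), Cauchy–Schwarz and $T\theta^2\le c$, all three sums have second moment at most $CB$. $\square$

**Almost sure rate.** Choose $\theta_t$ as in the strongly convex–strongly concave case. Let $\tilde\Psi_t=\Psi_t$ if $\|N_t\|\le\lambda/6$, and $\tilde\Psi_t=\Phi_t$ otherwise. Put $K=2\|\bar D\|/e\ge2$.

If $\vartheta_t\le c_0$, then (17) holds for $\tilde\Psi$, with $\varsigma=0$. If $\vartheta_t>c_0$, then $\|D_t^{-1}\|\le K$ gives $\tilde\Psi_{t+1}\le CK^4\tilde\Psi_t$. In both cases
$$\mathbb E_t\tilde\Psi_{t+1}\le\exp\big(-m/6+C\vartheta_t^2\log K\big)\tilde\Psi_t .$$
Dividing $\tilde\Psi_t$ by the product of the preceding factors gives a nonnegative supermartingale, which is almost surely bounded. Therefore
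$$\limsup_t\frac1t\log\|z_t\|^2\le-\frac m6+C\log K\cdot\limsup_t\frac1t\sum_{k<t}\vartheta_k^2 .$$

Let $M_t^{(j)}$ consist of the $j$ most recent terms of $M_t$, so that $\|M_t-M_t^{(j)}\|\le2s\beta^j$. Integrating the conditional form of (12) gives
$$\mathbb E_{t-j}\|M_t^{(j)}\|^4\le C(s^2\delta\log2d)^2 .$$
Apply the strong law for bounded martingale differences along each residue class modulo $j$, and then let $j\to\infty$. The last upper limit is thus at most $C(s^2\delta\log2d+\rho)^2$. The hypothesis of the theorem now gives the claim. $\square$

### B.2 Proof of Theorem 2

Let $f$ be the sum, in separate variables, of the blocks
$$\tfrac12\langle Ax,x\rangle+b\langle x,y\rangle-\tfrac12\langle Ay,y\rangle,\qquad A\in\{A_1,A_2\},\quad b\in\{\kappa,\kappa/2,\kappa/4,\dots\}\cap[1,\kappa],$$
with $A_1,A_2$ from Lemma 2. Start every block at a unit vector. The two matrices are fixed, so the stated bounds on $d$, $\mu$, $L$ and the probes hold.

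The iteration decouples over the blocks. On one block it reads
$$z_{t+1}=(I-K_t+K_t^2)z_t,\qquad K_t=\gamma\hat D_t^{-1}\big(\operatorname{diag}(A,A)-bS\big),\qquad\tfrac14I\preceq\hat D_t\preceq CI .$$

**Large steps.** If $\gamma\ge C/\kappa$, then on a block with $b=\kappa$ all singular values of $K_t$ are at least $3$. Lemma 3 gives divergence.

**Intermediate steps.** Choose $A$ with $\tau\ge3$. Let $C_2$ be a large absolute constant, and suppose that $C_2^2/\kappa^2\le\gamma\le c\delta^2$. Then some block with this $A$ has $b\in[C_2/\sqrt\gamma,\,2C_2/\sqrt\gamma]$. Put $\omega=\gamma b\bar\varphi$, which is of order $C_2\sqrt\gamma$.

Extend the probes independently to negative times. By (3), $\hat D_t^{-1}=\bar\varphi P_t+O(\beta^t)$, so
$$-K_t=\omega P_tS+O(\gamma+\omega\beta^t).$$
The block therefore has the form required in Lemma 1, with $\epsilon=C\gamma\le C\omega^2/C_2^2$.

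First take $C_2$ large, so that $\epsilon/\omega^2$ is small. Then take $c$ small, so that $\omega/\delta$ is small and $\|K_t\|\le1/2$. The last bound makes every step invertible, so no $z_t$ vanishes. Lemma 1 gives $\liminf\frac1t\log\|z_t\|\ge\omega^2/8$ almost surely.

**Small steps.** On a block with $b<2$ we have $\|K_t\|\le C\gamma$. For $\gamma\le c$, the norm of this block at time $t$ is therefore at least $(1-C\gamma)^t$. The full starting point has norm at most $\sqrt d$, and the second claim follows. $\square$

### B.3 Proof of Corollary 2

Each block satisfies Assumptions 1–4 with $\bar D=I$, $\rho=\bar\sigma=0$, $\bar\mu=1/2$ and $\bar L=2\kappa$. Its dimension and its value of $s$ are bounded by absolute constants. The first claim follows from the last part of Theorem 1, applied to each block with $\gamma=c/\kappa$.

If $\delta\ge C/\sqrt\kappa$, the two divergence ranges in Theorem 2 overlap and cover all $\gamma\ge C/\kappa^2$. For the remaining stepsizes, use the second claim of that theorem. $\square$

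### B.4 Proof of Theorem 3

**Construction.** On $\mathbb R^2$ take
$$f_0(x,y)=\tfrac12x^2+bxy-\tfrac12y^2+\tfrac\epsilon6x^3y\,\chi(x,y),$$
where $\chi$ is smooth, compactly supported and equal to $1$ on $\|z\|\le4$. For small $\epsilon>0$, the Hessian of the last term has norm at most $1/2$. Hence $\mu\ge1/2$, and $F(z)=-bSz+F_1(z)$ with $\|F_1(z)\|\le\frac32\|z\|$.

Each player has one variable, so the probe equals $H(z)=\operatorname{diag}(\partial_{xx}f_0,-\partial_{yy}f_0)$. This map is Lipschitz, has entries in $[1/2,3/2]$, and equals $\operatorname{diag}(1+\epsilon xy,1)$ on $\|z\|\le3$. Clipping is never active.

Let
$$W(z)=\tfrac12\|z\|^2+\tfrac\epsilon8xy(x^2-y^2),\qquad\mathcal A=\{1\le\|z\|\le3\}.$$
On $\mathcal A$ we have $H^{-1}Sz=(-y+\epsilon xy^2,\,x)+O(\epsilon^2)$, and therefore
$$\langle\nabla W,H^{-1}Sz\rangle=\epsilon x^2y^2+\tfrac\epsilon8\big(x^4-6x^2y^2+y^4\big)+O(\epsilon^2)=\tfrac\epsilon8\|z\|^4+O(\epsilon^2).$$
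Fix $\epsilon$ so small that, on $\mathcal A$, this is at least $\epsilon/16$ and $|W-\frac12\|z\|^2|\le\frac14$. Then fix $b$ so large that
$$-\langle\nabla W,H^{-1}F\rangle\ge1\quad\text{on }\mathcal A. \tag{19}$$
Both $\epsilon$ and $b$ are absolute constants.

**Steps $\gamma\le c\delta$.** Start at $\|z_0\|=4$. At every step, $\|z_{t+1}-z_t\|\le C\gamma\|z_t\|$.

Suppose that $z_t\in\mathcal A$. Iterating the last bound backward gives $\|z_{t-k}-z_t\|\le Ck\gamma$ for $k\le\min\{t,1/\gamma\}$. Since $\|z_0-z_t\|\ge1$, this forces $t\ge c/\gamma$, and so $\beta^t\le1/(\delta t)\le C\gamma/\delta$. As $H$ is bounded and Lipschitz, we also get $\|H_{t-k}^q-H_t^q\|\le Ck\gamma$ for all $k\le t$.

By (3), $\hat D_t=H(z_t)+O(\gamma/\delta)$ for both scalings. Thus
$$z_{t+1}-z_t=-\gamma H(z_t)^{-1}F(z_t)+O(\gamma^2/\delta).$$
For small $c$, (19) now gives $W(z_{t+1})>W(z_t)$ whenever $z_t\in\mathcal A$.

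Suppose that the iterates reach $\|z\|\le2$, and consider the first time they do. The steps are small, so the iterates have remained in $\mathcal A$ since some point of norm at least $2.9$. At that point $W>3.9$, and $W$ has increased ever since. But $W\le2.25$ at points of $\mathcal A$ with norm at most $2$. This contradiction shows that $\|z_t\|>2$ for all $t$.

**All stepsizes.** Add the block $\frac12x'^2+\kappa x'y'-\frac12y'^2$ in new variables, and start it at a point of norm $4$. The Hessian blocks of both players remain diagonal, so the probes are still noiseless. The scaling of the new block is $I$. By Lemma 3, its norm increases at every step when $\gamma\ge3/\kappa$.

If $\delta\ge C/\kappa$, the ranges $\gamma\le c\delta$ and $\gamma\ge3/\kappa$ cover every stepsize. $\square$
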